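# Distributionally robust joint chance constrained DC optimal power flow with independent renewables: A nearly exact conic reformulation at small risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Tractable chance constrained models of optimal power flow (OPF) usually protect each line separately and restrict generators to affine responses. This paper removes both restrictions when the uncertainty comes from $n$ independent sources with known means and variances. We require $m$ two-sided linear limits to hold jointly with worst-case probability at least $1-\epsilon$, where $\epsilon\le1/16$, and we optimize a first-stage cost over all measurable nonanticipative policies with fixed recourse. For small $\epsilon$, this problem is nearly equivalent to a second order cone program (SOCP) with $2n+1$ scenarios, in each of which at most one source deviates. The equivalence changes the risk level and the widths of the limits by factors $1+O(\sqrt\eta)$, where $\eta=\epsilon\ln(4m/\epsilon^2)<1$. If redispatch observes all sources, the factors are $1+O(\eta)$. The proof rests on an extension of Cantelli's inequality to a maximum of sums of independent variables, with optimal leading constants. We also prove that exact evaluation of the constraint is NP-hard, even for one two-sided limit.

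## Nomenclature

**Sets**

- $\mathcal G$ = generator buses
- $\mathcal P$ = ambiguity set
- $\mathcal I_k$ = sources observed by recourse decision $k$

**Parameters**

- $\boldsymbol\omega_j,\ \sigma_j^2$ = random source $j\in\{1,\dots,n\}$ and its variance, with $\sigma_j>0$
- $\Gamma$ = matrix mapping sources to bus injections
- $\Phi$ = matrix mapping balanced injections to DC line flows
- $\ell$ = demand minus forecast renewable output
- $f^{\max},p^{\min},p^{\max}$ = line and generator limits
- $\epsilon$ = joint risk level
- $e,\ e_j$ = vector of ones and $j$th unit vector

**Decision Variables**

- $\bar p$ = scheduled generation
- $\underline y,\overline y$ = reserved bounds on redispatch
- $y(\cdot)$ = redispatch policy
- $r_j$ = size of the contingency for source $j$

## 1 Introduction

Errors in wind and solar forecasts can overload lines and exhaust reserves. Chance constrained OPF limits the probability of these events [1]. Xie and Ahmed [17] showed that a single two-sided limit has an exact SOCP reformulation when the mean and covariance are known and the response is affine. They asked whether all limits can be treated jointly, and whether structural information about the distribution can be used. We address these questions together. The structure we use is independence, which is also assumed in the Gaussian model of [1].

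Joint chance constraints have been studied in several ways. For a given distribution they can be approximated by sampling [14]. Under mean and covariance ambiguity, there are semidefinite approximations with scaling parameters [19] and optimized Bonferroni approximations [18]. Exact conic forms are known for certain dispersion constraints [8]. These ambiguity sets allow dependence, which can multiply the joint risk by a factor of order $m$ (Example 1). Bernstein approximations [13] use independence but need exponential moments. Allowing nonlinear policies, as in [16], adds an infinite dimensional decision.

Our main result, Theorem 2, reduces the problem with arbitrary policies to a deterministic security criterion:

> For each source $j$, the system must withstand the deviations $+r_j$ and $-r_j$ of that source alone, where the sizes are chosen subject to $\sum_j\sigma_j^2/r_j^2\le\epsilon$.

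This has the form of the corrective "$N-1$" criterion of security constrained OPF [11], with contingency sizes as variables. We prove that it is both necessary and sufficient, up to changes in the risk level and in the widths of the limits. The relative changes vanish as $\epsilon\ln(m/\epsilon)\to0$. They do not depend on the number of sources, and they depend on the network and the time horizon only through $\ln m$. The proof needs every limit to be two-sided.

The idea that one large summand causes a rare event is classical [12], and small-risk asymptotics for chance constraints under a fixed distribution appear in [2, 3]. Here the bounds must hold uniformly over distributions. For a fixed affine policy, the closest tools are Nemirovski's inequality [5] and the vector Fuk–Nagaev inequalities [6]. Combining the former with the Efron–Stein and Cantelli inequalities gives a safety factor $\epsilon^{-1/2}+O(\sqrt{\ln m})$. Theorem 1 gives
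$$\sqrt{\frac{1-\epsilon}{\epsilon}+2\ln\frac{2m}{\epsilon}}.$$
Its proof refines an exponential bound of Delyon [4] and adds tail bounds through conditional expectations, as Rio does [15]. With recourse, such inequalities do not suffice, because the safe region can have exponentially many facets. We therefore construct a nonlinear policy from the scenario responses.

Exact moment bounds under independence have been studied since at least [9]; see [10] for recent work on one-sided bounds. Theorem 3 determines the two-sided bound to second order and shows that computing it is NP-hard. Hence, unless P = NP, the theorem of [17] has no exact and efficiently checkable counterpart under independence.

Section 2 states the model. Section 3 proves the reformulation and examines its accuracy. Section 4 evaluates the error bounds, and Section 5 concludes.

## 2 Model Formulation

The error in the bus injections is $\Gamma\boldsymbol\omega$, and the law of $\boldsymbol\omega$ belongs to
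$$\mathcal P=\{\mathbb P:\ \boldsymbol\omega_1,\dots,\boldsymbol\omega_n\text{ independent},\ \mathbb E\boldsymbol\omega_j=0,\ \mathbb E\boldsymbol\omega_j^2=\sigma_j^2\}.$$
A source can be a wind farm, or a factor that affects several farms. In the latter case the injections are correlated. With generator variables set to zero outside $\mathcal G$, the model is
$$
\begin{aligned}
\min\ & c(\bar p,\underline y,\overline y) &&\text{(1a)}\\
\text{s.t. }& e^\top(\bar p-\ell)=0, &&\text{(1b)}\\
& p^{\min}-\bar p\le\underline y\le0\le\overline y\le p^{\max}-\bar p, &&\text{(1c)}\\
&\inf_{\mathbb P\in\mathcal P}\mathbb P\left[\begin{array}{l} e^\top(y(\boldsymbol\omega)+\Gamma\boldsymbol\omega)=0,\quad \underline y\le y(\boldsymbol\omega)\le\overline y,\\ |\Phi(\bar p-\ell+y(\boldsymbol\omega)+\Gamma\boldsymbol\omega)|\le f^{\max}\end{array}\right]\ge1-\epsilon. &&\text{(1d)}
\end{aligned}
$$
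Here (1a) is a convex quadratic cost of energy and reserves, (1b) balances the forecast, and (1c) keeps reserves within generator limits. Constraint (1d) requires balance, reserve limits and line limits to hold simultaneously. Absolute values are taken componentwise.

The policy $y(\cdot)$ is any measurable function. Fixing it to be $-\alpha e^\top\Gamma\boldsymbol\omega$ gives a joint version of the constraints in [17], with given participation factors $\alpha$.

A multi-period model stacks copies of (1) and adds ramping limits and linear storage limits, which are also two-sided. Each recourse decision $y_k$ may then depend only on the sources in a prescribed set $\mathcal I_k$. We call such a policy *admissible*. We speak of *full information* when every $\mathcal I_k$ contains all sources, as in (1).

## 3 Conic Reformulation of Chance Constraint (1d)

Throughout, $0<\epsilon\le1/16$. The constraints above are instances, with $\rho=1$, of
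$$
Z(\epsilon,\rho)=\Big\{x:\ \exists\text{ admissible }y(\cdot),\ \inf_{\mathbb P\in\mathcal P}\mathbb P\big[|b(x)+A\boldsymbol\omega+Wy(\boldsymbol\omega)|\le\rho T(x)\big]\ge1-\epsilon\Big\}. \tag{2}
$$
The maps $b,T$ are affine and the matrices $A,W$ are fixed. The factor $\rho>0$ scales each interval about its midpoint. Equations are rows with $T_i\equiv0$, so they are unaffected by $\rho$. Let $m\ge1$ be the number of other rows.

We compare (2) with the deterministic set
$$
N(\delta,\rho)=\left\{x:\ \exists\, r>0,\ y^0,\ y^{j\pm},\quad
\begin{array}{l}
|b(x)+Wy^0|\le\rho T(x),\\
|b(x)\pm r_jAe_j+Wy^{j\pm}|\le\rho T(x)\ \ \forall j,\\
y^{j\pm}_k=y^0_k\ \text{ whenever } j\notin\mathcal I_k,\\
\sum_j\sigma_j^2/r_j^2\le\delta
\end{array}\right\}. \tag{3}
$$
The last constraint is equivalent to $w_jr_j\ge\sigma_j$ for all $j$ and $\|w\|_2\le\sqrt\delta$, for some $w\ge0$. The others are linear, so (3) is SOCP representable.

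Any product of centered laws with variances *at most* $\sigma_j^2$ is a total variation limit of members of $\mathcal P$. Indeed, the missing variance can be supplied by a vanishing mass at two distant symmetric points. We may therefore test (2) with such products.

### 3.1 Approximation under a Fixed Policy

A fixed affine policy can be absorbed into $b$ and $A$, leaving $W=0$. In this case only the risk level has to be changed.

**Theorem 1.** *(a) Let $X_1,\dots,X_n$ be independent centered random vectors in $\mathbb R^M$, with sum $S$ and $R=\sum_j\mathbb E\|X_j\|_\infty^2<\infty$. For every event $E$ of probability $p>0$,*
$$
\mathbb E\big[\max_iS_i\,\big|\,E\big]\le\sqrt{R\Big(\frac{1-p}{p}+2\ln\frac Mp\Big)}. \tag{4}
$$
*(b) Suppose $W=0$, and let $\kappa=\frac{1-\epsilon}{\epsilon}+2\ln\frac{2m}{\epsilon}$. Then*
$$N(1/\kappa,1)\subseteq Z(\epsilon,1)\subseteq N\Big(\frac{\epsilon}{1-4\epsilon},1\Big).$$

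We need two lemmas, which are used again in Section 3.2. Let
$$\psi(t)=\ln\frac{\sinh t}{t},\qquad g(t)=t\psi'(t)=t\coth t-1,$$
with $\psi(0)=g(0)=0$. The function $\psi$ is the log moment generating function of the uniform law on $[-1,1]$. It is therefore even, convex, nonnegative and 1-Lipschitz. The standard bound $t\coth t\le1+t^2/3$ gives
$$0\le g(t)\le t^2/3,\qquad \psi(t)\le\min\{t^2/6,\,|t|\}. \tag{5}$$

**Lemma 1.** *In the setting of Theorem 1(a), let $\beta>0$ and define*
$$h_j=\frac{\psi(\beta\|X_j\|_\infty)+\mathbb E\,g(\beta\|X_j\|_\infty)}{\beta}\ge0,\qquad H=\sum_jh_j.$$
*Then $\mathbb E\exp(\beta(X_{ji}-h_j))\le1$ for all $i,j$. Moreover, for every event $E$ of probability $p>0$,*
$$\mathbb E[H\mid E]\le\frac{\beta R}{2}+\frac{1-p}{2\beta p}. \tag{6}$$

*Proof.* For $|s|\le t$, convexity of the exponential gives
$$\exp(s)\le\cosh t+s\,\frac{\sinh t}{t}=\exp(\psi(t))\,(1+g(t)+s).$$
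Take $s=\beta X_{ji}$ and $t=\beta\|X_j\|_\infty$, and write $\bar g=\mathbb Eg(t)$. Since $\mathbb Es=0$,
$$\mathbb E\exp(\beta(X_{ji}-h_j))\le(1+\bar g)\exp(-\bar g)\le1.$$

Next we claim that
$$\psi(t)^2+2\psi(t)+2g(t)\le t^2. \tag{7}$$
Both sides vanish at zero. For $t>0$ we have $\psi''=1-(\psi')^2-2\psi'/t$. Hence the derivative of the right side minus the left side is $2\psi'(t\psi'-\psi)$. This is nonnegative by convexity, which proves (7).

By independence and (7),
$$2\beta\,\mathbb EH+\beta^2\operatorname{Var}H\le\beta^2R.$$
Applying Cauchy–Schwarz to the covariance of $H$ and the indicator of $E$, we obtain
$$\mathbb E[H\mid E]\le\mathbb EH+\sqrt{\frac{1-p}{p}\operatorname{Var}H}\le\mathbb EH+\frac\beta2\operatorname{Var}H+\frac{1-p}{2\beta p}.$$
These two displays give (6). $\square$

**Lemma 2.** *Let $K\subseteq\mathbb R^n$ be measurable, with $\inf_{\mathbb P\in\mathcal P}\mathbb P[\boldsymbol\omega\in K]\ge1-\epsilon$. Then $0\in K$, and there is $r>0$ such that $\pm r_je_j\in K$ for all $j$ and $\sum_j\sigma_j^2/r_j^2\le\delta$, where*

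*(a) $\delta=\epsilon/(1-3\sqrt\epsilon)$ in general;*

*(b) $\delta=\epsilon/(1-4\epsilon)$ if $K$ is closed and convex.*

*Proof.* Testing with the point mass at zero gives $0\in K$. Define
$$r_j^*=\inf\{|t|:te_j\notin K\}\in[0,\infty],\qquad R^*=\sum_j\sigma_j^2/(r_j^*)^2.$$
It suffices to prove $R^*<\delta$, since we can then choose suitable finite $r_j<r_j^*$. In the constructions below, sources with $r_j^*=\infty$ are set to zero and omitted from sums.

(a) We have $\delta\le1/4$ and $\sqrt\epsilon+\sqrt{1-3\sqrt\epsilon}\ge3/4$. Therefore
$$\frac{1-\sqrt\delta}{1+\sqrt\delta}=1-\frac{2\sqrt\epsilon}{\sqrt\epsilon+\sqrt{1-3\sqrt\epsilon}}>1-3\sqrt\epsilon.$$
By continuity, some $\gamma\in(0,\sqrt\delta)$ satisfies $\gamma^2(1-\gamma)/(1+\gamma)>\epsilon$.

Suppose $R^*\ge\delta$. Then there are points $t_je_j\notin K$ with $\sum_j\sigma_j^2/t_j^2\ge\gamma^2$. Choose $p_j\ge0$ such that
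$$(1+\gamma)p_jt_j^2\le\sigma_j^2,\qquad \sum_jp_j=\frac{\gamma^2}{1+\gamma}.$$
Independently for each $j$, let $\boldsymbol\omega_j$ equal $t_j$ with probability $p_j$, equal $-\gamma t_j$ with probability $p_j/\gamma$, and vanish otherwise. It is centered and has variance at most $\sigma_j^2$. The probabilities of nonzero values sum to $\gamma$. Thus $\boldsymbol\omega$ is one of the points $t_je_j$ with probability at least $(1-\gamma)\sum_jp_j>\epsilon$, a contradiction.

(b) Part (a) shows that all $r_j^*>0$. The number $\lambda=\epsilon/(1-2\epsilon)$ satisfies
$$\lambda(1-\lambda)>\epsilon,\qquad \lambda/(1-\lambda)^2<\delta.$$
Suppose $R^*\ge\delta$, and put $\theta=\sqrt{R^*/\lambda}$. Then $\theta(1-\lambda)>1$.

Let $t_j\in\{\pm r_j^*\}$ be an endpoint of the interval $\{t:te_j\in K\}$. Take independent variables $J_j$ equal to $\theta t_j$ with probability $p_j=\sigma_j^2/(\theta t_j)^2$ and to zero otherwise. Then $\sum_jp_j=\lambda$, so $\mathbb EJ\in\theta\lambda K$ by convexity.

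The vector $\boldsymbol\omega=J-\mathbb EJ$ has variances at most $\sigma_j^2$. If only $J_j$ is nonzero and $\boldsymbol\omega\in K$, then $\theta t_je_j\in(1+\theta\lambda)K$. This forces $\theta\le1+\theta\lambda$, which is false. Hence $\mathbb P[\boldsymbol\omega\notin K]\ge\lambda(1-\lambda)>\epsilon$, a contradiction. $\square$

*Proof of Theorem 1.* (a) Let $V=\sum_i\exp(\beta(S_i-H))$. Lemma 1 and independence give $\mathbb EV\le M$. By Jensen's inequality, $\mathbb E[\ln V\mid E]\le\ln(M/p)$. Since $\max_iS_i\le H+\beta^{-1}\ln V$, inequality (6) yields
$$\mathbb E[\max_iS_i\mid E]\le\frac{\beta R}2+\frac1{2\beta}\Big(\frac{1-p}p+2\ln\frac Mp\Big).$$
Taking the infimum over $\beta$ proves (4).

(b) Let $x\in N(1/\kappa,1)$ and $s_i=T_i(x)-|b_i(x)|$. Then $r_j|A_{ij}|\le s_i$, so rows with $s_i=0$ always hold. Let $X_j$ have entries $\pm A_{ij}\boldsymbol\omega_j/s_i$ for the remaining rows. Then $M\le2m$ and $R\le1/\kappa$.

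A violation implies the event $E=\{\max_iS_i>1\}$. If $\mathbb P[E]\ge\epsilon$, then (4) gives $\mathbb E[\max_iS_i\mid E]\le1$, which is impossible. This proves the first inclusion. The second is Lemma 2(b). $\square$

### 3.2 Reformulation under Arbitrary Policies

We now let the policy be a decision. The next theorem is the main result of the paper.

**Theorem 2.** *Let $0<\epsilon\le1/16$, $\rho>0$ and $\eta=\epsilon\ln(4m/\epsilon^2)$.*

*(a) For arbitrary information sets $\mathcal I_k$, if $\eta<1$, then*
$$N\Big((1-\sqrt\eta)\epsilon,\ \frac{\rho}{1+\sqrt\eta}\Big)\subseteq Z(\epsilon,\rho)\subseteq N\Big(\frac{\epsilon}{1-3\sqrt\epsilon},\ \rho\Big).$$

*(b) Under full information,*
$$N\Big(\epsilon,\ \frac{\rho}{1+\eta}\Big)\subseteq Z(\epsilon,\rho)\subseteq N\Big(\frac{\epsilon}{1-4\epsilon},\ \rho\Big).$$

The difficulty lies in the left inclusions. Convex combinations of the scenarios cover only the region $\sum_j|\omega_j|/r_j\le1$, which can have probability zero. We use combinations that allow negative weights, and show that the resulting errors largely cancel.

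**Lemma 3.** *Let $(r,y^0,y^{j\pm})$ certify $x\in N(\delta,\rho')$. Fix $\mathbb P\in\mathcal P$ and $\beta>0$, and put $\xi_j=\boldsymbol\omega_j/r_j$. Suppose that $h_j\ge0$ is a function of $\boldsymbol\omega_j$ with*
$$\mathbb E\exp(\beta(\pm\xi_j-h_j))\le1\quad\text{for both signs}. \tag{8}$$
*Let $H=\sum_jh_j$. Then*
$$y(\boldsymbol\omega)=y^0+\sum_j\Big[\frac{h_j+\xi_j}{2}(y^{j+}-y^0)+\frac{h_j-\xi_j}{2}(y^{j-}-y^0)\Big] \tag{9}$$
*is admissible. For every $t>0$, it violates the limits $(1+t)\rho'T(x)$ with probability at most $\mathbb P[H>1]+2m\exp(-\beta t)$.*

*Proof.* The $j$th summand of (9) depends only on $\boldsymbol\omega_j$, and its $k$th component vanishes when $j\notin\mathcal I_k$. Hence the policy is admissible.

Write $\tau=\rho'T(x)$. Let $f^0$ and $f^{j\pm}$ be the vectors inside the absolute values in (3), and define
$$c^j=\tfrac12(f^{j+}+f^{j-}),\qquad a^j=\tfrac12(f^{j+}-f^{j-}).$$
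Because the limits are two-sided,
$$|c^j_i|+|a^j_i|=\max\{|f_i^{j+}|,|f_i^{j-}|\}\le\tau_i. \tag{10}$$
Substituting (9) gives
$$f:=b(x)+A\boldsymbol\omega+Wy(\boldsymbol\omega)=(1-H)f^0+\sum_j(h_jc^j+\xi_ja^j). \tag{11}$$
If $\tau_i=0$, then $f_i=0$. Otherwise, on the event $H\le1$, (10) and $|f_i^0|\le\tau_i$ imply
$$\pm\frac{f_i}{\tau_i}\le1+L_i^\pm,\qquad L_i^\pm=\sum_j\frac{|a_i^j|}{\tau_i}\big(\pm\operatorname{sign}(a_i^j)\xi_j-h_j\big).$$
Each weight $|a_i^j|/\tau_i$ lies in $[0,1]$. Independence, Jensen's inequality and (8) therefore give $\mathbb E\exp(\beta L_i^\pm)\le1$. Thus $\mathbb P[L_i^\pm>t]\le\exp(-\beta t)$, and a union bound completes the proof. $\square$

*Proof of Theorem 2.* We begin with the right inclusions. For (a), fix a policy certifying $x\in Z(\epsilon,\rho)$, and apply Lemma 2(a) to the set on which it satisfies the limits. Take $y^0=y(0)$ and $y^{j\pm}=y(\pm r_je_j)$. Admissibility gives the equations in (3). For (b), apply Lemma 2(b) to the polyhedron
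$$K=\{\omega:\ \exists y,\ |b(x)+A\omega+Wy|\le\rho T(x)\}.$$

For the left inclusions, take $x$ in the set on the left and put $R=\sum_j\sigma_j^2/r_j^2$. In each case we choose $h_j,\beta,t$ so that
$$\mathbb P[H>1]\le\frac{\epsilon}{1+\epsilon},\qquad \beta t=\frac\eta\epsilon.$$
Lemma 3 then bounds the violation probability by $\epsilon/(1+\epsilon)+\epsilon^2/2\le\epsilon$.

*Case (a).* Take $t=\sqrt\eta$, $\beta=\sqrt\eta/\epsilon$ and
$$h_j=\frac{\psi(\beta\xi_j)}{\beta}+\frac{\beta\sigma_j^2}{3r_j^2}. \tag{12}$$
By (5), this is at least the function of Lemma 1 for $X_j=(\xi_j,-\xi_j)$, so (8) holds. Also by (5),
$$\mathbb EH\le\frac{\beta R}{2}\le\frac{\sqrt\eta}{2},\qquad \operatorname{Var}H\le R\le(1-\sqrt\eta)\epsilon\le\epsilon(1-\mathbb EH)^2.$$
Cantelli's inequality gives $\mathbb P[H>1]\le\epsilon/(1+\epsilon)$. Since (12) does not depend on $\mathbb P$, one policy works for all of $\mathcal P$.

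*Case (b).* Fix $\mathbb P\in\mathcal P$. Take $t=\eta$, $\beta=1/\epsilon$, and $h_j$ from Lemma 1 for $X_j=(\xi_j,-\xi_j)$. If $p=\mathbb P[H>1]$ is positive, then (6) and $R\le\epsilon$ give
$$1<\frac12+\frac{\epsilon(1-p)}{2p},$$
so $p<\epsilon/(1+\epsilon)$. Hence $\mathbb P[\boldsymbol\omega\in K]\ge1-\epsilon$.

Here $h_j$ depends on $\mathbb P$, but $K$ does not. Consider the measurable policy that chooses the feasible redispatch of least Euclidean norm on $K$, and zero elsewhere. It is admissible under full information and works for all of $\mathcal P$. $\square$

For the OPF model, let $y^{\rm mid}=(\overline y+\underline y)/2$. Theorem 2(b) leads to the following SOCP, in which the scenario constraints are imposed for every $j$ and both signs:
$$
\begin{aligned}
\min\ &c(\bar p,\underline y,\overline y)\\
\text{s.t. }&\text{(1b), (1c)},\qquad r>0,\qquad \textstyle\sum_j\sigma_j^2/r_j^2\le\epsilon,\\
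&e^\top(y^{j\pm}\pm r_j\Gamma e_j)=0,\\
&(1+\eta)\,|y^{j\pm}-y^{\rm mid}|\le(\overline y-\underline y)/2,\\
&(1+\eta)\,|\Phi(\bar p-\ell+y^{j\pm}\pm r_j\Gamma e_j)|\le f^{\max}.
\end{aligned} \tag{13}
$$
The base scenario is implied by averaging two opposite scenarios. Every feasible schedule of (13) is feasible for (1). The optimal cost of (13) is at most that of the exact problem with risk level $\epsilon/(1+4\epsilon)$ and $\rho=1/(1+\eta)$.

### 3.3 Quality of Approximation of $Z$ by $N$

The first example shows that the leading constants in Theorems 1 and 2(b) are optimal for general systems (2). It also shows the value of independence.

**Example 1.** Let $m$ be a power of two and $B$ an $m\times m$ Hadamard matrix. Consider the limits
$$\Big|\boldsymbol\omega_0+\sum_{j=1}^mB_{ij}\boldsymbol\omega_j\Big|\le T,\qquad i=1,\dots,m,$$
with $\sigma_0^2=1-\gamma$ and $\sigma_j^2=\gamma/m$ for $j\ge1$. Membership in $N(\delta,1)$ means $T\ge\delta^{-1/2}$.

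Fix $\zeta\in(0,1)$, put $a^2=2(1-\zeta)\ln m$, and suppose $\epsilon\ge1/m$. Let $\boldsymbol\omega_1,\dots,\boldsymbol\omega_m$ be Gaussian. The $m$ sums over $j$ are then independent Gaussians of variance $\gamma$. For large $m$, their maximum exceeds $a\sqrt\gamma$ with probability greater than $1-1/m$. Let $\boldsymbol\omega_0$ have the two-point law that takes the value $\sigma_0\sqrt{1/\epsilon-2}$ with probability $\epsilon/(1-\epsilon)$.

For the best choice of $\gamma$, the violation probability exceeds $\epsilon$ whenever
$$T^2\le1/\epsilon-2+2(1-\zeta)\ln m.$$
Thus neither the coefficient of $1/\epsilon$ nor that of $\ln m$ in $\kappa$ can be lowered. For $\epsilon=(\ln m)^{-2}$ and $m\to\infty$, the example also shows that $\eta$ in Theorem 2(b) cannot be replaced by any fixed smaller multiple of itself.

Now delete $\boldsymbol\omega_0$ and set $\gamma=1$. Under independence, $T=\sqrt\kappa$ suffices. If the sources are merely uncorrelated, then for any $t\ge\sqrt m$ the vector $B\boldsymbol\omega$ can equal each $\pm te_i$ with probability $1/(2t^2)$ and vanish otherwise. Feasibility then requires $T\ge\sqrt{m/\epsilon}$.

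With recourse, some change in the limits is unavoidable.

**Example 2.** Consider $0\le y_j\pm\boldsymbol\omega_j\le2$ for all $j$, and $0\le\sum_jy_j\le1$. A feasible response exists exactly when $\|\boldsymbol\omega\|_1\le1$. With $\sigma_j^2=\delta/n$ and full information, the constraints of $N(\delta,1)$ hold with $r_j=1$. However, for $n>1/\delta$, independent sources equal to $\pm\sigma_j$ cause failure with probability one.

Finally, we return to the single two-sided constraint studied in [17].

**Theorem 3.** *Let $v_1,\dots,v_n>0$ and $v=\sum_jv_j$. As $v\to0$, the supremum of $\mathbb P[|\sum_jX_j|>1]$ over independent centered real variables with variances $v_j$ equals*
$$v-\frac34\Big(v^2-\sum_jv_j^2\Big)+\max_{|d_j|\le v_j}\Big\{\frac34\sum_jd_j^2-\frac74\Big(\sum_jd_j\Big)^2\Big\}+O(v^3), \tag{14}$$
*where the implied constant is absolute. Given rational $v_j$ and $\epsilon$, it is NP-hard to decide whether this supremum exceeds $\epsilon$.*

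*Proof.* Put $S=\sum_jX_j$ and $D=\sum_jd_j$. Apart from its error term, (14) is the maximum over $|d_j|\le v_j$ of
$$G(d)=v-2D^2+\sum_jd_j^2-\frac12\sum_{i<j}(3v_iv_j-d_id_j).$$

*Lower bound.* Fix $d$. Take independent $J_j$ equal to $D\pm(1+5v^2)$ with probabilities $\theta_j(v_j\pm d_j)/2$, and to zero otherwise. For $\theta_j$ near one,
$$\operatorname{Var}J_j=\theta_j(v_j+2Dd_j)-\theta_j^2d_j^2+O(v^2v_j).$$
By continuity, the variance equals $v_j$ for some
$$\theta_j=1-(2Dd_j-d_j^2)/v_j+O(v^2).$$
Since $|\theta_j-1|\le3v+O(v^2)$, we have $|\sum_j\mathbb EJ_j-D|\le4v^2+O(v^3)$.

Let $X_j=J_j-\mathbb EJ_j$. For small $v$, we have $|S|>1$ if exactly one $J_j$ is nonzero, or if exactly two are nonzero and have the same sign. These events have total probability
$$\sum_j\theta_jv_j-2\sum_{i<j}v_iv_j+\frac12\sum_{i<j}(v_iv_j+d_id_j)+O(v^3)=G(d)+O(v^3).$$

*Upper bound.* For arbitrary $X_j$ as in the theorem, define
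$$u_j=\mathbb E[X_j^2(1-X_j^2)_+],\qquad w_j=\mathbb E(X_j^2-1)_+,$$
with sums $u$ and $w$. The first four moments of $X_j'=X_j\mathbb I(|X_j|\le1)$ are at most $v_j$ in absolute value. Expanding the fourth power therefore gives
$$\mathbb P[|S|>1]\le\sum_j\mathbb P[|X_j|>1]+\mathbb E\Big(\sum_jX_j'\Big)^4\le v-u-w+14v^2.$$
If $u+w\ge15v^2$, this is at most $G(0)$. We may thus assume $u+w=O(v^2)$.

Given $X$, mark each $j$ independently with probability $\min\{X_j^2,1\}$. Then $j$ is marked with probability $v_j-w_j$. Define
$$d_j=\mathbb E[\operatorname{sign}X_j;\ j\text{ marked}],\qquad z_j=X_j-\operatorname{sign}X_j.$$
We have $|d_j|\le v_j$, and considering $|X_j|\le1$ and $|X_j|>1$ separately gives
$$\sum_j\mathbb E[|z_j|+z_j^2;\ j\text{ marked}]\le2(u+w)=O(v^2). \tag{15}$$

Let $Q_j$ be independent variables distributed as $X_j$ given that $j$ is unmarked. Since $X_j$ is centered, (15) yields
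$$|\mathbb EQ_j|=O(v_j),\qquad\sum_j|\mathbb EQ_j+d_j|=O(v^2).$$
Also $\mathbb EQ_j^2=u_j(1+O(v))$. Thus every subsum of the $Q_j$ has second moment $O(v^2)$. We bound $\mathbb P[|S|\le1]$ from below using three disjoint cases, with errors $O(v^3)$ in each.

*Case 1: no mark.* This event has probability $1-v+w+\sum_{i<j}v_iv_j$. By Chebyshev's inequality about the mean, $\mathbb P[|\sum_jQ_j|>1]\le u-\sum_jd_j^2$. The contribution is at least
$$1-v+w-u+\sum_{i<j}v_iv_j+\sum_jd_j^2.$$

*Case 2: one mark.* Use $\mathbb I(|S|\le1)\ge1-S^2$ and $\mathbb E[1-X_j^2;\ j\text{ marked}]=u_j-w_j$. Expanding $(X_j+\sum_{i\ne j}Q_i)^2$ and summing over $j$ gives a contribution of at least
$$u-w+2\Big(D^2-\sum_jd_j^2\Big).$$

*Case 3: two marks with opposite signs.* This event has probability $\frac12\sum_{i<j}(v_iv_j-d_id_j)$. If $i,j$ are the marked indices, then $S$ is distributed as $z_i+z_j+\sum_{k\ne i,j}Q_k$. By (15) and Markov's inequality, the part of this event on which $|S|>1$ has probability $O(v^3)$.

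The three contributions add up to at least $1-G(d)-O(v^3)$, which proves (14).

*Hardness.* Take an instance $a_1,\dots,a_n$ of the NP-complete problem PARTITION [7], where the $a_j$ are positive integers. Set $v_j=\tau a_j$ and $G^*=v-\frac34v^2+\frac32\sum_jv_j^2$. Then
$$G(d)=G^*-\frac34\sum_j(v_j^2-d_j^2)-\frac74D^2.$$
If an equal partition exists, then $\max G=G^*$.

Otherwise, put $s=\sum_j(v_j-|d_j|)$. We have $\sum_j(v_j^2-d_j^2)\ge\tau s$ and $|D|\ge\tau-s$. Distinguishing $s\ge\tau/2$ from $s<\tau/2$ gives $\max G\le G^*-3\tau^2/8$.

Choose $\tau=c_0/(\sum_ja_j)^3$, where $c_0$ is a small absolute rational constant. The error in (14) is then less than $\tau^2/8$. Hence $\epsilon=G^*-\tau^2/4$, which lies in $(0,1/16]$, separates the two cases. $\square$

## 4 Numerical Illustration

Table 1 evaluates the error bounds at the sizes of two networks used in [17], with $m$ equal to the number of lines plus generators. The entries come from the formulas above; no dispatch problems were solved.

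The fixed-policy factor is $\sqrt{\kappa\epsilon/(1-4\epsilon)}$. By Theorem 1(b), every feasible schedule belongs to the inner SOCP set once all standard deviations are divided by this factor.

**Table 1: Guaranteed accuracy**

| Network | $m$ | $\epsilon$ | Fixed-policy factor | $\eta$ (full information) | $\sqrt\eta$ (any information) |
|---|---|---|---|---|---|
| case39 | 56 | 0.05 | 1.467 | 0.570 | 0.755 |
| case39 | 56 | 0.01 | 1.107 | 0.146 | 0.382 |
| case39 | 56 | 0.001 | 1.013 | 0.019 | 0.139 |
| case145 | 503 | 0.05 | 1.558 | 0.680 | 0.825 |
| case145 | 503 | 0.01 | 1.127 | 0.168 | 0.410 |
| case145 | 503 | 0.001 | 1.015 | 0.021 | 0.146 |

The bounds are loose at $\epsilon=0.05$ and improve as the risk decreases. A ninefold increase in $m$ changes them little. Small risk levels require large contingencies, since $r_j\ge\sigma_j/\sqrt\epsilon$ in (13). Lemma 2 shows that this is a consequence of knowing only two moments, so no other safe method for $\mathcal P$ can substantially reduce them.

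## 5 Conclusion

For independent sources with known means and variances, a joint chance constraint on two-sided linear limits is nearly equivalent, at small risk, to a criterion involving one source at a time. This gives an SOCP with $2n+1$ scenarios, even when the policy is nonlinear and acts over many periods. The reformulation is approximate, and exact evaluation is NP-hard already for one limit. We do not know whether the error $O(\sqrt\eta)$ for general information sets can be improved to $O(\eta)$. Extending the criterion to the nonlinear AC equations also remains open.
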